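# A Short Proof of Error Estimates for Unregularized Sparse Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the error estimates of Casas and Mateos for a box-constrained semilinear parabolic control problem with an $L^1$ cost and no Tikhonov term. The domain is a convex polytope of dimension at most three, the spatial meshes are quasi-uniform, and the discrete controls are piecewise constant. We consider a local solution that satisfies their second-order condition, and discrete controls that converge weakly* to it and whose discrete cost does not exceed that of its cell average. The state error is then $O(h+\sqrt\tau)$. Under their structural assumption with exponent $\gamma$, the control error is $O((h^2+\tau)^{\gamma/(1+\gamma)})$. These bounds imply the original ones, and both come from a single comparison of objective values.

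**Keywords:** Optimal Control, Bang-Off-Bang Controls, Semilinear Parabolic Equations, A Priori Error Estimates

**MSC 2020:** 49M25, 65M15

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^d$ is a bounded interval, a convex polygon or a convex polyhedron ($d=1,2,3$). We fix $T>0$ and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The problem to be approximated is

$$\min_{u\in U_{\rm ad}}J(u):=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\mu\|u\|_{L^1(Q)},\tag{P}$$

where $U_{\rm ad}=\{u\in L^\infty(Q):u_{\min}\le u\le u_{\max}\text{ a.e.}\}$ and $y_u$ solves

$$\partial_ty+Ay+f(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{1.1}$$

Here $\mu\ge0$, the bounds $u_{\min}<u_{\max}$ are finite, and $u_{\min}<0<u_{\max}$ if $\mu>0$. This is the problem of Casas and Mateos [6], with the factor $\frac12$ that is used in their analysis.

In [6], (P) is discretized with mesh size $h$ and time step $\tau$, and $\sigma=(h,\tau)$. A local solution $\bar u$ satisfying a second-order condition is compared with discrete local solutions $\bar u_\sigma\overset*\rightharpoonup\bar u$ whose discrete cost is at most that of the cell average of $\bar u$. For the associated states, [6, Theorem 4.2] gives

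$$\|\bar y_\sigma-\bar y\|_{L^2(Q)}\le C\sqrt{h+\tau}.\tag{1.2}$$

The main result, [6, Theorem 4.5], adds the structural assumption (H) of Section 4.2, with exponent $\gamma\in(0,1]$, and states that

$$\|\bar u_\sigma-\bar u\|_{L^1(Q)}\le C\eta^{\gamma^2/s},\qquad\|\bar y_\sigma-\bar y\|_{L^2(Q)}\le C\eta^{\gamma(\gamma+1)/(2s)},\qquad\eta=h^\beta+\tau^{\beta/2}.\tag{1.3}$$

Here $\beta\in(0,1]$ is a Hölder exponent of the states, and $s=1$, $s>1$, $s>\frac54$ for $d=1,2,3$, respectively. If $d=\gamma=1$, the bounds carry the extra factor $|\log h|\log(T/\tau)^2$. The proof of (1.3) uses the discrete optimality system, maximum-norm estimates for the discrete state and adjoint state, a classification of the mesh cells, dimension-dependent $L^s$–$L^q$ estimates, and a coercivity lemma with three cases.

The bound (1.2) is obtained more easily, by combining a growth inequality for $J$ with a comparison of objective values; see [5, 7] for the preceding work. For elliptic problems, Jork [11] develops the approach of [5] under growth conditions taken as hypotheses. He improves the control error from $h^{\gamma^2}$ to $h^\gamma$, and further under additional assumptions on the switching set. Apart from [6], his work is the closest to ours.

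The growth inequality is derived from the second-order condition in [4] and, for an infinite horizon, in [3]. Both proofs distinguish three cases and subdivide the last. We borrow from [4] the splitting of $u-\bar u$ into a critical direction and a remainder, and we bound the remainder by the interpolation used in [3].

We show that the comparison of objective values already gives (1.3). Under the hypotheses of (1.2), we prove

$$J(\bar u_\sigma)-J(\bar u)\le C(h^2+\tau),$$

and (1.2) and, under (H), (1.3) follow with rates at least as good. The argument has three ingredients.

* The optimal control depends monotonically on the adjoint state. Averaging it over the cells therefore raises $J$ by only $O(h^2+\tau)$, whatever the switching set (Lemmas 3.2 and 3.3). This is the main new observation.
* We expand $J$ in the increment of the state, as is customary for strong minima; cf. [1]. The growth inequality then has only one nontrivial case (Theorem 2.4).
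* The finite element error is needed to order $h^2+\tau$ only in the objective, and an energy argument gives this (Lemma 3.1).

We use no result of [6], no discrete optimality condition and no maximum-norm error estimate. What we quote is classical: well-posedness and regularity for parabolic equations, Sobolev extension, and properties of $L^2$ projections.

## 2 The Continuous Problem

The hypotheses on the data are those of [6].

**(A1)** $Ay=-\sum_{i,j=1}^d\partial_{x_j}(a_{ij}\partial_{x_i}y)$ has coefficients $a_{ij}\in C^{0,1}(\bar\Omega)$ and is uniformly elliptic with constant $\lambda_A>0$.

**(A2)** $f$ is measurable in $(x,t)$ and $C^2$ in $y$, with $f(\cdot,\cdot,0)\in L^\infty(Q)$ and $f_y\ge C_f$ for some $C_f\in\mathbb R$. For each $M>0$, $f_y$ and $f_{yy}$ are bounded on $Q\times[-M,M]$, and $f_{yy}(x,t,\cdot)$ has a modulus of continuity on $[-M,M]$ independent of $(x,t)$.

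**(A3)** $y_0\in C^\alpha(\bar\Omega)\cap H^1_0(\Omega)$ for some $\alpha\in(0,1]$.

**(A4)** $y_d\in L^{\hat p}(0,T;L^{\hat q}(\Omega))$, where $\hat p,\hat q\ge2$ and $\frac1{\hat p}+\frac d{2\hat q}<1$.

We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, omit the arguments $(x,t)$ of $f$, and set

$$H^{2,1}(Q)=L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)).$$

Constants $C$ are independent of $u\in U_{\rm ad}$ and of $\sigma$. The next theorem collects standard facts. For (a), see [12, Chapter III, in particular Theorem 7.1] together with elliptic $H^2$ regularity in convex domains [10, Theorem 3.2.1.2]. For (b), see [4, Theorem 2.1], combined with the same regularity theory.

**Theorem 2.1.** (a) *For $c\in L^\infty(Q)$ and $g\in L^2(Q)$, the problem*

$$\partial_tz+Az+cz=g\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=0\tag{2.1}$$

*has a unique solution, and $\|z\|_{H^{2,1}(Q)}\le C\|g\|_2$. If $p,q\ge2$ and $\frac1p+\frac d{2q}<1$, then $\|z\|_\infty\le C\|g\|_{L^p(0,T;L^q(\Omega))}$. The constants depend on $c$ only through a bound for $\|c\|_\infty$. The same holds for the backward problem $-\partial_tz+A^*z+cz=g$, $z|_\Sigma=0$, $z(T)=0$.*

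(b) *For $u\in U_{\rm ad}$, equation (1.1) has a unique solution $y_u\in H^{2,1}(Q)\cap L^\infty(Q)$, bounded in this space independently of $u$. If $u_k\in U_{\rm ad}$ and $u_k\overset*\rightharpoonup u$ in $L^\infty(Q)$, then $\|y_{u_k}-y_u\|_\infty\to0$.*

We record three consequences. First, the solution of (2.1) satisfies

$$\|z\|_\infty\le C\|g\|_3,\qquad\|z\|_1\le C\|g\|_1.\tag{2.2}$$

The first bound holds because $d\le3$. For the second, write $\|z\|_1=\int_Qg\psi$, where $\psi$ is the backward solution with right-hand side $\operatorname{sign}z$, so that $\|\psi\|_\infty\le C$.

Second, for $u,\tilde u\in U_{\rm ad}$,

$$y_u-y_{\tilde u}\ \text{ solves (2.1) with }\ g=u-\tilde u,\quad c=\int_0^1f_y\big(y_{\tilde u}+s(y_u-y_{\tilde u})\big)\,ds,\tag{2.3}$$

and $\|c\|_\infty\le C$. In particular, $\|y_u-y_{\tilde u}\|_\infty\le C\|u-\tilde u\|_\infty$.

Third, let the adjoint state $\varphi_u$ be the backward solution with $c=f_y(y_u)$ and $g=y_u-y_d$. It is bounded in $H^{2,1}(Q)\cap L^\infty(Q)$ independently of $u\in U_{\rm ad}$.

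From now on, $\bar u$ is a local solution of (P) in the sense of $L^\infty(Q)$. By the second consequence, this covers every notion of local solution in [6, Definition 1]. Let $\bar y$ and $\bar\varphi$ be its state and adjoint state, and let $z_v$ solve (2.1) with $c=f_y(\bar y)$ and $g=v$. Define

$$\ell_u=\bar\varphi\,(u-\bar u)+\mu(|u|-|\bar u|),\qquad L(u)=\int_Q\ell_u,\qquad B(z)=\int_Q\big(1-\bar\varphi f_{yy}(\bar y)\big)z^2.$$

**Lemma 2.2.** *There are a constant $C_0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $u\in U_{\rm ad}$ and $e=y_u-\bar y$,*

$$|J(u)-J(\bar u)-L(u)|\le C_0\|e\|_2^2,\tag{2.4}$$

$$|J(u)-J(\bar u)-L(u)-\tfrac12B(e)|\le\omega(\|e\|_\infty)\|e\|_2^2.\tag{2.5}$$

*Proof.* Subtracting the state equations gives

$$e=z_{u-\bar u-r},\qquad r:=f(y_u)-f(\bar y)-f_y(\bar y)e=e^2\int_0^1(1-s)f_{yy}(\bar y+se)\,ds.\tag{2.6}$$

By the adjoint equation, $\int_Q(\bar y-y_d)e=\int_Q\bar\varphi(u-\bar u-r)$. Hence

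$$J(u)-J(\bar u)=L(u)+\tfrac12\|e\|_2^2-\int_Q\bar\varphi r,$$

and both bounds follow from (A2). □

For $p\in\mathbb R$, let $\mathcal M(p)$ be the set of minimizers of $s\mapsto ps+\mu|s|$ on $[u_{\min},u_{\max}]$. A Borel selection $m(p)\in\mathcal M(p)$ is given by $u_{\min}$ for $p>\mu$, by $u_{\max}$ for $p<-\mu$, and by the admissible value closest to $0$ otherwise.

**Lemma 2.3.** *We have $\bar u\in\mathcal M(\bar\varphi)$ a.e. in $Q$. For every $u\in U_{\rm ad}$,*

$$\ell_u\ge\big||\bar\varphi|-\mu\big|\,|u-\bar u|\quad\text{a.e. in }Q.\tag{2.7}$$

*Proof.* By (2.4) and the convexity of $L$, for small $\rho>0$,

$$0\le J(\bar u+\rho(u-\bar u))-J(\bar u)\le\rho L(u)+C\rho^2.$$

Thus $L\ge0$ on $U_{\rm ad}$. For $u=m(\bar\varphi)$ we have $\ell_u\le0$, so $\ell_u=0$ a.e. This is the first claim.

The convex function $s\mapsto\bar\varphi s+\mu|s|$ is therefore nondecreasing as $s$ moves from $\bar u$ to $u$. Its slopes $\bar\varphi\pm\mu$ have modulus at least $\big||\bar\varphi|-\mu\big|$, which gives (2.7). □

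For $\varsigma>0$, the extended critical cone $C_{\bar u}^\varsigma$ of [4, 6] consists of all $v\in L^2(Q)$ such that

(i) $v\ge0$ where $\bar u=u_{\min}$, and $v\le0$ where $\bar u=u_{\max}$;

(ii) $v=0$ where $\big||\bar\varphi|-\mu\big|>\varsigma$;

(iii) $\bar\varphi v\le0$ where $|\bar\varphi|=\mu$ and $\bar u=0$;

(iv) $\int_Q\bar\varphi v+\mu j'(\bar u;v)\le\varsigma\|z_v\|_1$.

Here $j'(\bar u;v)$ is the directional derivative of $j=\|\cdot\|_1$, and (iii) is void if $\mu=0$. The second-order condition [6, (2.7)] reads:

$$\text{there are }\delta,\varsigma>0\text{ such that }\ B(z_v)\ge\delta\|z_v\|_2^2\ \text{ for all }v\in C_{\bar u}^\varsigma.\tag{SSC}$$

The cone shrinks as $\varsigma$ decreases, so we may assume $\varsigma<2\mu$ if $\mu>0$.

**Theorem 2.4.** *If the local solution $\bar u$ satisfies* (SSC), *there is $\varepsilon>0$ such that*

$$J(u)-J(\bar u)\ge\frac12L(u)+\frac\delta4\|y_u-\bar y\|_2^2\quad\text{for all }u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_\infty\le\varepsilon.\tag{2.8}$$

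*Proof.* Let $e=y_u-\bar y$ with $\|e\|_\infty\le\varepsilon\le1$. The constants below do not depend on $\varepsilon$. If $L(u)\ge(2C_0+\frac\delta2)\|e\|_2^2$, then (2.8) follows from (2.4). We may therefore assume

$$L(u)\le C\|e\|_2^2.\tag{2.9}$$

Put

$$W=\{\ell_u>\varsigma|u-\bar u|\},\qquad w=(u-\bar u)\chi_W,\qquad v=u-\bar u-w.$$

We show that $z_v$ is close to $e$ and that $v\in C^\varsigma_{\bar u}$.

By (2.6), $z_v-e=z_{r-w}$. Since $|r|\le Ce^2$ and $\varsigma\|w\|_1\le L(u)$, we have $\|r-w\|_1\le C\|e\|_2^2$. Also $\|r-w\|_\infty\le C$. Now (2.2) gives

$$\|z_v-e\|_1\le C\|e\|_2^2\le C\varepsilon\|e\|_1,\qquad\|z_v-e\|_\infty\le C\|r-w\|_1^{1/3}\le C\varepsilon^{2/3}.$$

For small $\varepsilon$, using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, we obtain

$$\|e\|_1\le2\|z_v\|_1,\qquad\|z_v-e\|_2\le C\varepsilon^{1/3}\|e\|_2.\tag{2.10}$$

Condition (i) holds because $\bar u+v\in U_{\rm ad}$, and (ii) follows from (2.7). At a point violating (iii) we would have $\mu>0$, $u=v\ne0$ and $\ell_u=2\mu|u|>\varsigma|u-\bar u|$. Such a point would lie in $W$, where $v=0$, so (iii) holds. Finally, the convexity of $j$, (2.9) and (2.10) give

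$$\int_Q\bar\varphi v+\mu j'(\bar u;v)\le\int_{Q\setminus W}\ell_u\le L(u)\le C\varepsilon\|e\|_1\le2C\varepsilon\|z_v\|_1,$$

which yields (iv) for small $\varepsilon$.

Thus (SSC) applies to $v$, and (2.10) turns it into $B(e)\ge(\delta-C\varepsilon^{1/3})\|e\|_2^2$. By (2.5),

$$J(u)-J(\bar u)\ge L(u)+\Big(\frac\delta2-C\varepsilon^{1/3}-\omega(\varepsilon)\Big)\|e\|_2^2.$$

Since $L(u)\ge0$, this proves (2.8) for small $\varepsilon$. □

## 3 Numerical Approximation

As in [6], $\{\mathbb K_h\}$ is a regular, quasi-uniform family of triangulations of $\bar\Omega$. Thus

$$\operatorname{diam}K\le h,\qquad|K|\ge c_0h^d\qquad\text{for all }K\in\mathbb K_h.\tag{3.1}$$

Let $0=t_0<\dots<t_N=T$, $I_k=(t_{k-1},t_k)$, $\tau_k=|I_k|$ and $\tau=\max_k\tau_k$. The further conditions imposed in [6] on the time grid are not needed, apart from the smallness of $\tau$.

### 3.1 Approximation of the State

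Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Let $\mathcal Y_\sigma$ consist of the functions $\xi$ that take a constant value $\xi_k\in Y_h$ on each $I_k$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $a(y,z)=\int_\Omega\sum_{i,j}a_{ij}\partial_{x_i}y\,\partial_{x_j}z$. Let $P_h$ be the $L^2(\Omega)$ projection onto $Y_h$, let $P_\tau$ take time averages on each $I_k$, and put $P_\sigma=P_hP_\tau$.

The discrete state $y_\sigma(u)\in\mathcal Y_\sigma$ has values $y_{h,k}$ determined by $y_{h,0}=P_hy_0$ and

$$(y_{h,k}-y_{h,k-1},z)+\int_{I_k}\big[a(y_{h,k},z)+(f(y_{h,k}),z)\big]dt=\int_{I_k}(u,z)\,dt\quad\text{for all }z\in Y_h.\tag{3.2}$$

If $1+\tau C_f>0$, each step is a continuous, strongly monotone equation in finite dimensions, and so has exactly one solution.

On quasi-uniform meshes, $P_h$ is bounded on $L^\infty(\Omega)$ uniformly in $h$ [9], and

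$$\|w-P_hw\|+h\|\nabla(w-P_hw)\|\le Ch^2\|w\|_{H^2(\Omega)}\quad\text{for }w\in H^2(\Omega)\cap H_0^1(\Omega).$$

For $w$ in a bounded subset of $H^{2,1}(Q)\cap L^\infty(Q)$, it follows that $\|P_\sigma w\|_\infty\le C$ and

$$\|w-P_\sigma w\|_2+\|\nabla(w-P_\sigma w)\|_2^2+\sum_k\max_{t\in\bar I_k}\|w(t)-(P_\tau w)_k\|^2\le C(h^2+\tau).\tag{3.3}$$

Indeed, the sum is at most $\tau\|\partial_tw\|_2^2$. Hence $\tilde w=w-P_\tau w$ satisfies $\|\tilde w\|_2\le C\tau$ and $\|\nabla\tilde w\|_2^2\le\|\tilde w\|_2\|\Delta\tilde w\|_2\le C\tau$. It remains to apply the estimate for $P_h$ to $P_\tau w$.

Define $J_\sigma(u)=\frac12\|y_\sigma(u)-y_d\|_2^2+\mu\|u\|_1$.

**Lemma 3.1.** *For all sufficiently small $\tau$ and all $u\in U_{\rm ad}$,*

$$\|y_\sigma(u)-y_u\|_2^2+|J_\sigma(u)-J(u)|\le C(h^2+\tau).$$

This is immediate from the bound $\|y_\sigma(u)-y_u\|_2\le C(h^2+\tau)$ that [6] takes from Meidner and Vexler [13], and a reader who grants that bound can skip the proof. That bound rests on the uniform boundedness of the discrete states, obtained in [13] for $A=-\Delta$ from discrete maximal regularity. The weaker statement above needs only an energy estimate and the usual duality argument for functionals; cf. [2].

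*Proof.* Put

$$y=y_u,\qquad E=y_\sigma(u)-y,\qquad g=f(y+E)-f(y),\qquad R=g-f_y(y)E,$$

and $\theta_k=y_{h,k}-P_hy(t_k)$, so that $\theta_0=0$. Subtracting (1.1) from (3.2) gives

$$\sum_k(\theta_k-\theta_{k-1},\xi_k)+\int_0^Ta(E,\xi)\,dt+\int_Qg\xi=0\quad\text{for all }\xi\in\mathcal Y_\sigma.\tag{3.4}$$

Let $\zeta=y-P_\sigma y$ and $\rho_k=P_h\big(y(t_k)-(P_\tau y)_k\big)$. Then $E+\zeta\in\mathcal Y_\sigma$, with values $\theta_k+\rho_k$, and $\|\zeta\|_\infty\le M$ for a fixed $M$. If $\theta\in\mathcal Y_\sigma$ has values $\theta_k$, then (3.3) gives

$$\sum_k\|\rho_k\|^2+\|\zeta\|_2^2+\|\nabla\zeta\|_2^2+\|E-\theta\|_2\le C(h^2+\tau).\tag{3.5}$$

*Step 1: energy estimate.* We claim that, pointwise,

$$g\,(E+\zeta)\ge|R|-C(E^2+\zeta^2).\tag{3.6}$$

Where $|E|\le M+1$, this follows from $|g|\le C|E|$ and $|R|\le CE^2$. Elsewhere $|E+\zeta|\ge1$, and both $E+\zeta$ and $g-C_fE$ have the sign of $E$ or vanish. There,

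$$(g-C_fE)(E+\zeta)\ge|g-C_fE|\ge|R|-C|E|\ge|R|-CE^2,$$

and (3.6) follows again.

Test (3.4) with $\xi=E+\zeta$ on $(0,t_n)$ and $\xi=0$ afterwards. We have

$$(\theta_k-\theta_{k-1},\theta_k+\rho_k)\ge\tfrac12\|\theta_k\|^2-\tfrac12\|\theta_{k-1}\|^2+\tfrac14\|\theta_k-\theta_{k-1}\|^2-\|\rho_k\|^2$$

and $a(E,E+\zeta)\ge\frac{\lambda_A}2\|\nabla E\|^2-C\|\nabla\zeta\|^2$. With (3.5) and (3.6), this gives

$$\|\theta_n\|^2+\sum_{k\le n}\|\theta_k-\theta_{k-1}\|^2+\int_0^{t_n}\!\!\int_\Omega\big(|\nabla E|^2+|R|\big)\le C(h^2+\tau)+C\sum_{k\le n}\tau_k\|\theta_k\|^2.$$

For small $\tau$, the discrete Gronwall lemma and Poincaré's inequality yield

$$\sum_k\|\theta_k-\theta_{k-1}\|^2+\|E\|_2^2+\|\nabla E\|_2^2+\|R\|_1\le C(h^2+\tau).\tag{3.7}$$

*Step 2: duality.* We have $J_\sigma(u)-J(u)=\frac12\|E\|_2^2+\int_Q(y-y_d)E$, so it remains to bound the integral. Let $\varphi=\varphi_u$. By (3.5) and summation by parts, with $\theta_0=0$ and $\varphi(T)=0$,

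$$-\int_QE\,\partial_t\varphi=\sum_k\big(\theta_k-\theta_{k-1},\varphi(t_{k-1})\big)+O(h^2+\tau).$$

Test the adjoint equation with $E$ and subtract (3.4) with $\xi=P_\sigma\varphi$. Since $\theta_k\in Y_h$, the result is

$$\begin{aligned}\int_Q(y-y_d)E={}&\sum_k\big(\theta_k-\theta_{k-1},\varphi(t_{k-1})-(P_\tau\varphi)_k\big)+\int_0^Ta(E,\varphi-P_\sigma\varphi)\,dt\\&+\int_Qf_y(y)E\,(\varphi-P_\sigma\varphi)-\int_QR\,P_\sigma\varphi+O(h^2+\tau).\end{aligned}$$

Every term is $O(h^2+\tau)$ by (3.3), (3.7) and $\|P_\sigma\varphi\|_\infty\le C$. □

### 3.2 Approximation of the Control

Let $\mathbb U_{\sigma,\rm ad}$ be the set of admissible controls that are constant on each $K\times I_k$. The discrete problem is

$$\min_{u_\sigma\in\mathbb U_{\sigma,\rm ad}}J_\sigma(u_\sigma).\tag{P$_\sigma$}$$

Let $\Pi_h$ take averages on each $K\in\mathbb K_h$, and put $\pi_\sigma=P_\tau\Pi_h$. This is an orthogonal projection in $L^2(Q)$. It maps $U_{\rm ad}$ into $\mathbb U_{\sigma,\rm ad}$ and does not increase the $L^1(Q)$ norm. By Poincaré's inequality,

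$$\|\psi-P_\tau\psi\|_2\le\tau\|\partial_t\psi\|_2,\qquad\|\psi-\pi_\sigma\psi\|_2\le C(h+\tau)\|\psi\|_{H^1(Q)}.\tag{3.8}$$

For smooth $p$ and merely bounded $v$, the integral $\int_\Omega p(\Pi_hv-v)$ is $O(h)$. Monotonicity gains a full order. The mechanism is related to Kato's inequality and to the fact that the positive part of a $W^{2,1}$ function has a measure as its Hessian; cf. [15]. Neither fact is used in the proof.

**Lemma 3.2.** *If $p\in W^{2,1}(\Omega)$ and $v$ is measurable with $v\in\mathcal M(p)$ a.e. in $\Omega$, then*

$$\int_\Omega p\,(\Pi_hv-v)\,dx\le Ch^2\|p\|_{W^{2,1}(\Omega)},$$

*with $C$ independent of $p$, $v$ and $h$.*

*Proof.* Extend $p$ to $\mathbb R^d$ with $\|p\|_{W^{2,1}(\mathbb R^d)}\le C\|p\|_{W^{2,1}(\Omega)}$ [16, Chapter VI, Theorem 5], and set $v=m(p)$ outside $\Omega$. For a.e. $x,x'\in\mathbb R^d$,

$$p(x)v(x)+\mu|v(x)|\le p(x)v(x')+\mu|v(x')|.$$

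Adding the same inequality with $x$ and $x'$ exchanged gives

$$\Phi(x,x'):=\big(p(x)-p(x')\big)\big(v(x')-v(x)\big)\ge0.$$

We symmetrize the integral on each cell. Since $\Phi\ge0$, we may then integrate over all pairs of points at distance at most $h$. By (3.1),

$$\int_\Omega p\,(\Pi_hv-v)=\sum_{K\in\mathbb K_h}\frac1{2|K|}\int_K\int_K\Phi\le\frac1{2c_0h^d}\int_{|b|\le h}\int_{\mathbb R^d}\Phi(x,x+b)\,dx\,db.$$

A translation in $x$ moves both differences onto $p$:

$$\int_{\mathbb R^d}\Phi(x,x+b)\,dx=\int_{\mathbb R^d}v(x)\big[p(x+b)-2p(x)+p(x-b)\big]dx.$$

The bracket equals $\int_{-1}^1(1-|s|)\,b^{\mathsf T}\nabla^2p(x+sb)\,b\,ds$, so its $L^1$ norm is at most $|b|^2\|\nabla^2p\|_{L^1(\mathbb R^d)}$. As $v$ takes values in $[u_{\min},u_{\max}]$, integration over $|b|\le h$ finishes the proof. □

**Lemma 3.3.** *Every local solution $\bar u$ of* (P) *satisfies $J(\pi_\sigma\bar u)-J(\bar u)\le C(h^2+\tau)$.*

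*Proof.* By (2.4), it suffices to bound $L(\pi_\sigma\bar u)$ and $\|e\|_2^2$, where $e=y_{\pi_\sigma\bar u}-\bar y$. Since $\|\pi_\sigma\bar u\|_1\le\|\bar u\|_1$,

$$L(\pi_\sigma\bar u)\le\int_Q\bar\varphi(\pi_\sigma\bar u-\bar u)=\int_Q(P_\tau\bar\varphi-\bar\varphi)\,\Pi_h\bar u+\int_Q\bar\varphi(\Pi_h\bar u-\bar u).$$

The first integral on the right is at most $C\tau$ by (3.8). By Lemma 2.3, Lemma 3.2 applies to $p=\bar\varphi(t)$ and $v=\bar u(t)$ for a.e. $t$. The second integral is therefore at most $Ch^2\|\bar\varphi\|_{L^2(0,T;H^2(\Omega))}$.

Next, $e$ solves the linear equation (2.3). Let $\psi$ be the backward solution with the same coefficient $c$ and right-hand side $e$. By (3.8) and Theorem 2.1,

$$\|e\|_2^2=\int_Q\psi(\pi_\sigma\bar u-\bar u)=\int_Q(\pi_\sigma\psi-\psi)\bar u\le C(h+\tau)\|e\|_2.$$

Hence $\|e\|_2^2\le C(h^2+\tau)$. □

## 4 Error Estimates

We consider a sequence $\sigma\to(0,0)$ and controls $\bar u_\sigma\in\mathbb U_{\sigma,\rm ad}$ such that

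$$\bar u_\sigma\overset*\rightharpoonup\bar u\ \text{ in }L^\infty(Q),\qquad J_\sigma(\bar u_\sigma)\le J_\sigma(\pi_\sigma\bar u)\ \text{ for small }|\sigma|.\tag{4.1}$$

Both conditions are hypotheses of [6, Theorems 4.2 and 4.5]. Those theorems also require $\bar u_\sigma$ to be a local solution of (P$_\sigma$), which we do not need. Write $\bar y_\sigma=y_\sigma(\bar u_\sigma)$.

### 4.1 Error Estimates for the State

**Theorem 4.1.** *Assume* (A1)–(A4), *with the discretization of Section 3. Let $\bar u$ be a local solution of* (P) *satisfying* (SSC), *and let* (4.1) *hold. Then, for all sufficiently small $|\sigma|$,*

$$L(\bar u_\sigma)+\|\bar y_\sigma-\bar y\|_{L^2(Q)}^2\le C(h^2+\tau).\tag{4.2}$$

*In particular, $\|\bar y_\sigma-\bar y\|_{L^2(Q)}\le C(h+\sqrt\tau)$.*

*Proof.* By (4.1), Lemma 3.1 applied to $\bar u_\sigma$ and $\pi_\sigma\bar u$, and Lemma 3.3,

$$J(\bar u_\sigma)\le J(\pi_\sigma\bar u)+C(h^2+\tau)\le J(\bar u)+C(h^2+\tau).$$

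Theorem 2.1(b) gives $\|y_{\bar u_\sigma}-\bar y\|_\infty\to0$. For small $|\sigma|$, Theorem 2.4 therefore yields

$$\frac12L(\bar u_\sigma)+\frac\delta4\|y_{\bar u_\sigma}-\bar y\|_2^2\le C(h^2+\tau).$$

Both terms on the left are nonnegative, and Lemma 3.1 allows us to replace $y_{\bar u_\sigma}$ by $\bar y_\sigma$. □

### 4.2 Error Estimates for Bang-Off-Bang Controls

The structural assumption of [6] requires $\Lambda>0$ and $\gamma\in(0,1]$ such that

$$\operatorname{meas}\big\{(x,t)\in Q:\big||\bar\varphi(x,t)|-\mu\big|\le\varepsilon\big\}\le\Lambda\varepsilon^\gamma\quad\text{for all }\varepsilon>0.\tag{H}$$

It enters only through the standard splitting of $Q$ in the next proof; cf. [8, 14].

**Theorem 4.2.** *If* (H) *holds in addition to the hypotheses of Theorem 4.1, then, for all sufficiently small $|\sigma|$,*

$$\|\bar u_\sigma-\bar u\|_{L^1(Q)}\le C(h^2+\tau)^{\gamma/(1+\gamma)}.$$

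*Proof.* Use the control bounds on the set in (H), and (2.7) on its complement:

$$\|\bar u_\sigma-\bar u\|_1\le(u_{\max}-u_{\min})\Lambda\varepsilon^\gamma+\varepsilon^{-1}L(\bar u_\sigma).$$

Insert (4.2) and take $\varepsilon=(h^2+\tau)^{1/(1+\gamma)}$. □

**Corollary 4.3** ([6, Theorems 4.2 and 4.5])**.** *For sufficiently small $|\sigma|$, estimate* (1.2) *holds under the hypotheses of Theorem 4.1. If* (H) *also holds, then* (1.3) *holds for all $d\in\{1,2,3\}$, $\beta\in(0,1]$ and $s\ge1$, with no logarithmic factor.*

*Proof.* For small $|\sigma|$ we have $h,\tau,\eta\le1$, and hence $h^2+\tau\le\min\{h+\tau,\eta^2\}$. This gives (1.2), together with

$$\|\bar y_\sigma-\bar y\|_2\le C\eta\qquad\text{and, under (H),}\qquad\|\bar u_\sigma-\bar u\|_1\le C\eta^{2\gamma/(1+\gamma)}.$$

Now (1.3) follows from $1\ge\frac{\gamma(\gamma+1)}{2s}$ and $\frac{2\gamma}{1+\gamma}\ge\gamma\ge\frac{\gamma^2}s$. The factor $|\log h|\log(T/\tau)^2$ is at least one for small $|\sigma|$, so the case $d=\gamma=1$ of [6] is included. □

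**Remark 1.** For $\gamma=1$, both errors are $O(h+\sqrt\tau)$ in every dimension $d\le3$. The order in $h$ agrees with the experiments in [6, Section 5]. For the particular one-dimensional example treated there, additional regularity gives almost first order in $\tau$ as well. That refinement is not part of [6, Theorem 4.5], and the present argument does not give it.
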